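\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem,tikz}
\usepackage[round]{natbib}

\newcommand{\AC}{\mathrm{AC}}
\newcommand{\TC}{\mathrm{TC}}
\newcommand{\DT}{\mathrm{DT}}
\newcommand{\bits}{\{0,1\}}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\title{A Bottleneck that History Does Not Bypass:\\ Circuit Lower Bounds for Chomp}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Can one prove that shallow networks fail at a game whose winning strategy nobody knows? Riis showed that $\AC^0$ agents cannot play NIM optimally from a single position, and that a second frame lets them keep a winning advantage. Both results use the explicit solution of NIM. We prove unconditional lower bounds for ordinary two-dimensional Chomp, which is unsolved, and show that the two-frame remedy fails there. Recognising losing positions on the $n\times n$ board, or choosing winning moves, requires depth-$d$ circuits of size $2^{n^{\Omega(1/d)}}$. Keeping an established advantage is also outside $\AC^0$, even given the entire history of the game. It needs $\sqrt n/\mathrm{polylog}(n)$ further bits of memory, however those bits are computed. Finally, with row lengths written in binary, we give an explicit family of winning openings and one opponent such that, from almost every opening, every $\AC^0$ agent with a bounded number of frames loses with probability tending to one. This holds even if the agent is built for that opening. The proofs use no reduction from parity and never identify the winning moves.
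\end{abstract}

\section{Introduction}
\label{sec:intro}

Impartial games are a stubborn test for self-play learning. \citet{zhou} found that AlphaZero-style agents deteriorate quickly as NIM boards grow. \citet{riis} then identified a precise obstruction: fixed-scale quantised networks of constant depth lie in $\AC^0$, whereas optimal NIM play computes parity. He also found a remedy. An agent that has left its opponent a losing position can restore such a position after every move, in $\AC^0$, by comparing two consecutive boards.

The interest of this picture lies in what it might say about games that we cannot already solve. Yet the obstruction and the remedy both depend on the nim-sum formula. Riis accordingly lists Chomp as a future benchmark, and stresses that his lower bound does not cover it.

Chomp is played on a chocolate bar whose top-left square is poisoned \citep{gale}. A move eats a square together with everything below it and to its right. Strategy stealing shows that the first player wins every nontrivial rectangle, but after fifty years no general description of the winning moves is known. \citet{kong} recently tested the multi-frame proposal on Chomp and found no improvement. They suggested that the nonlocal effect of a move is responsible. Their experiments leave open whether a suitable shallow network is absent or merely hard to train.

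We prove that, on large boards, it is absent. The starting point is that a long first row and a long first column act as a measuring device. If one is much longer than the other, the only winning move shortens it to a length determined by the rest of the board. We do not know that length. We do know that it changes whenever one of the other rows changes, and this already puts it beyond $\AC^0$.

A previous losing position gives the agent one reading of this device. In NIM, one reading is enough. In Chomp, the opponent can cut the board in many different places, and each cut demands a new reading. A direct-product argument shows that history and a short memory cannot prepare the agent for all the cuts.

\subsection{Contributions}

We treat each of the three notions of mastery defined by \citet{riis}.

\begin{itemize}[leftmargin=*]
\item \textbf{Chomp is not in $\AC^0$.} Both position evaluation and winning-move selection on the $n\times n$ board need size $2^{n^{\Omega(1/d)}}$ at fixed depth $d$ (Theorem~\ref{thm:single}). To our knowledge, no superpolynomial lower bound against general constant-depth circuits was previously known for standard Chomp.

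\item \textbf{History does not give restoration mastery.} The task that two frames solve in NIM remains outside $\AC^0$ in Chomp when the agent sees every earlier frame. A memory of $n^{1/2-\varepsilon}$ bits, prepared with unlimited computation before the opponent moves, does not change this (Theorem~\ref{thm:history}).

\item \textbf{Even one opening cannot be mastered.} An agent that only wants to win may steer away from positions it does not understand. With lengths written in binary, we exhibit openings from which steering is impossible. With $K+3$ lengths describing a position, an $\AC^0$ agent using $h$ frames wins with probability at most $h\,\mathrm{polylog}(K)/K$ (Theorem~\ref{thm:weak}). In NIM, two frames and a stored first move win every winning opening.
\end{itemize}

\subsection{Scope and limitations}

The theorems are asymptotic statements about representation. They apply to the quantised networks of \citet[Theorem~2.4]{riis}, whatever the training procedure. They do not cover general threshold networks, long rollouts, or recurrent scans of growing length performed after the opponent's move. They also do not determine the cause of any particular experimental failure.

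The first two theorems concern boards written out in full. The third uses exponentially long rows written in binary, as heaps are written in the NIM model. Its openings are not rectangles; weak mastery of general rectangles remains open. Beyond elementary probability, the only external input to the proofs is Theorem~\ref{thm:crit}.

\subsection{Paper organisation}

Section~\ref{sec:model} defines the agents and states the direct-product lemma. Section~\ref{sec:related} discusses earlier work, and Section~\ref{sec:chomp} develops the required facts about Chomp. Section~\ref{sec:main} proves the main results, whose implications are considered in Section~\ref{sec:discussion}. The appendices prove two lemmas.

\section{Theoretical framework and agent models}
\label{sec:model}

\subsection{Shallow agents with history and memory}

Circuits have unbounded fan-in AND and OR gates, with free negations. The depth $d\ge1$ counts gate layers, and the size $S\ge2$ counts gates and input nodes. The class $\AC^0$ has fixed depth and polynomial size; no uniformity is assumed. A \emph{projection} replaces each input by a constant, a variable or a negated variable. It increases neither depth nor size. Logarithms are to base two.

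\begin{definition}[Agent]
At each turn, an agent with $h\ge1$ \emph{frames} and $s$ \emph{bits of memory} applies a circuit of depth $d$ and size $S$ to the last $h$ positions, including the current one, and to an $s$-bit word. The output is the pair of binary coordinates of its move. The circuit may depend on the move number. The word may be any function of the play up to, but excluding, the opponent's latest move. An agent has \emph{full history} if it receives all positions so far. An illegal move loses.
\end{definition}

The memory thus covers any recurrent state carried between turns. It also covers the result of any analysis performed while waiting for the opponent.

\subsection{A direct-product bound for nested targets}

A $p$-random restriction $\rho$ independently leaves each variable free with probability $p$ and otherwise fixes it uniformly. Write $\DT(f)$ for decision-tree depth.

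\begin{theorem}[{\citealp[Theorem~1.1]{hms}}]
\label{thm:crit}
If $f$ has an AND--OR formula of depth $d+1$ and size $M$, then for every integer $r\ge1$,
\[
\Pr[\DT(f|_\rho)\ge r]\le\Bigl(p\cdot O\bigl(32^d(1+(\log M)/d)^d\bigr)\Bigr)^r .
\]
\end{theorem}

A circuit of depth $d+1$ and size $S^2+1$ unfolds into a formula of size $S^{O(d)}$. Hence there is an absolute constant $C\ge1$ such that every function computed by such a circuit satisfies
\begin{equation}
\label{eq:crit}
\Pr[\DT(f|_\rho)\ge r]\le(p\lambda)^r,
\qquad\text{where}\quad \lambda:=(C\log S)^d .
\end{equation}
We keep this meaning of $\lambda$ throughout. For $\AC^0$ agents, $\lambda$ is polylogarithmic in the input length.

\begin{definition}[Nested targets]
Let $x=(x_1,\dots,x_K)$ consist of $K$ words of $w$ bits. Functions $g_1,\dots,g_K$ of $x$, with values in $\bits^R$, are \emph{nested} if each $g_\tau$ depends only on $x_1,\dots,x_\tau$ and changes value whenever exactly one of these words is changed.
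\end{definition}

\begin{lemma}[Nested direct product]
\label{lem:product}
Let $g_1,\dots,g_K$ be nested. Let $F_1,\dots,F_K$ be $R$-output circuits, each of depth at most $d$ and size at most $S$, where $K\le S$. Let $x$ be uniform.
\begin{enumerate}[label=(\roman*)]
\item If $Kw\ge16\lambda R$, then $\Pr[F_K(x)=g_K(x)]\le\frac12+2^{1-Kw/(32\lambda)}$.
\item Put $m=\lceil16\lambda R/w\rceil$. If $T\ge0$ is an integer and $J\subseteq\{1,\dots,K\}$ has at least $Tm$ elements, then
\[
\Pr[F_\tau(x)=g_\tau(x)\text{ for all }\tau\in J]\le3\cdot2^{-Tw/(16\lambda)} .
\]
\end{enumerate}
\end{lemma}

\begin{proof}
See Appendix~\ref{app:product}.
\end{proof}

The targets need no algebraic structure, and each circuit may read all of $x$.

\section{Related Work}
\label{sec:related}

\paragraph{The complexity of Chomp.}
Chomp is a poset game; see \citet{fenner} for a survey. General poset games are PSPACE-complete \citep{grier}, even with two levels \citep{hashimoto}. \citet{bodwin} proved that finding a move guaranteed by strategy stealing can be PSPACE-hard, and noted that their result does not give hardness for Chomp itself. Such reductions design their own boards. A standard Chomp position must be a Young diagram, which leaves no evident way to install independent gadgets.

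\paragraph{The structure of losing positions.}
Detailed analyses of Chomp largely concern few rows, or a fixed shape with two long rows \citep{zeilberger,byrnes,brouwer}. Bounding a long row by counting the available moves is familiar from that work. Lemma~\ref{lem:arms} is an argument of the same kind, and we do not claim its method as new.

\paragraph{Circuit lower bounds with side information.}
That shallow circuits have low average sensitivity is classical \citep{boppana}. Theorem~\ref{thm:crit} builds on the multi-switching lemma of \citet{hastad} and on the notion of criticality due to \citet{rossman}. The use of direct products to defeat a few advice bits appears in \citet{nrs}. \citet{viola} proves a related unpredictability theorem for $\AC^0$ on distributions of high entropy. Lemma~\ref{lem:product} adapts this line of reasoning to unknown targets on overlapping inputs.

\paragraph{History and impartial games.}
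Our questions and mastery notions come from \citet{riis}. His two-frame construction is close in spirit to the maintenance of parity in dynamic complexity \citep{patnaik}. \citet{kong} proposed informally that Chomp has no comparable local invariant. Theorem~\ref{thm:history} proves a precise form of their suggestion.

\section{Impartial games and Chomp}
\label{sec:chomp}

\subsection{Positions, cores and arms}

A \emph{cell} is a pair $(i,j)$ of nonnegative integers, giving its row and column. A Chomp position is a finite set of cells that contains $(0,0)$ and is closed under decreasing either coordinate. A move, or \emph{bite}, chooses a remaining cell $(i,j)\ne(0,0)$ and removes all $(i',j')$ with $i'\ge i$ and $j'\ge j$. A player without a move loses.

A $P$-position is losing for the player to move, and an $N$-position is winning. A \emph{winning move} is a move to a $P$-position. Every $N$-position has one, and no $P$-position does.

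\begin{lemma}[Uniqueness along a line]
\label{lem:line}
Two distinct positions that differ only in one row, or only in one column, are not both $P$-positions.
\end{lemma}

\begin{proof}
In the larger position, bite the first cell of that row or column that is absent from the smaller. The result is the smaller position.
\end{proof}

Write $[\mu;a,b]$ for the position whose row $0$ ends at $(0,a)$, whose column $0$ ends at $(b,0)$, and whose remaining cells form the Young diagram $\mu$. We call $\mu$ the \emph{core}, and $a,b$ the \emph{arm lengths}. This is a position whenever $a$ is at least the width of $\mu$ and $b$ is at least its height. Both the width and the height are at most the number of cells $|\mu|$.

\begin{lemma}[Balancing the arms]
\label{lem:arms}
\leavevmode
\begin{enumerate}[label=(\roman*)]
\item If $[\mu;a,b]$ is a $P$-position, then $|a-b|\le2|\mu|$.
\item If $a\ge3|\mu|$, there is exactly one integer $\beta(\mu,a)$ such that $[\mu;a,\beta(\mu,a)]$ is a $P$-position. For $b>a+2|\mu|$, the only winning move from $[\mu;a,b]$ leads to this position.
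\end{enumerate}
The corresponding statements hold with rows and columns interchanged.
\end{lemma}

\begin{proof}
(i) Let $H$ be the height of $\mu$. For $H\le b'<b$, the position $[\mu;a,b']$ is one move from a $P$-position, so it has a winning move. That move is not in column $0$, since it would produce the same result from $[\mu;a,b]$. It is therefore one of the $a+|\mu|$ cells outside column $0$. No cell serves two values of $b'$, because the resulting $P$-positions would differ only in column $0$. Thus $b-H\le a+|\mu|$, and $b\le a+2|\mu|$. Transposing the board gives the other inequality.

(ii) Take any $b>a+2|\mu|$. By (i), $[\mu;a,b]$ is an $N$-position. A move outside column $0$ keeps $b$ and increases neither $a$ nor $|\mu|$, so it also leaves an $N$-position. Every winning move therefore lies in column $0$ and leads to some $[\mu';a,b']$ with $\mu'\subseteq\mu$. By (i), $b'\ge a-2|\mu|\ge|\mu|$, so the bite misses the core and $\mu'=\mu$. Lemma~\ref{lem:line} shows that $b'$ is unique.
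\end{proof}

\subsection{Cuts and forced replies}
\label{sec:cuts}

From now on we list core rows \emph{from shortest to longest}. Fix $K,w\ge1$ and nonnegative integers $o_k,\ell_k$ with
\[
o_k+2^w-1\le\ell_k\quad(1\le k\le K),\qquad \ell_k\le o_{k+1}\quad(1\le k<K).
\]
For $x\in\{0,\dots,2^w-1\}^K$ and $u>\ell_K$, let $\mu(x,u)$ be the core with row lengths
\[
o_1+x_1,\ \dots,\ o_K+x_K,\ u .
\]
We call its longest row the \emph{lever}. For $1\le\tau\le K$, \emph{cut $\tau$} is the bite at $(1,\ell_\tau+1)$; see Figure~\ref{fig:cut}. It preserves the arms and leaves the core $\mu^\tau(x)$ with row lengths
\[
o_1+x_1,\ \dots,\ o_\tau+x_\tau,\ \ell_\tau,\ \dots,\ \ell_\tau .
\]
This core has at most $A:=(K+1)\ell_K$ cells. Call a pair $(a,b)$ \emph{unbalanced} if
\[
\min(a,b)\ge3A\qquad\text{and}\qquad|a-b|>2A .
\]

\begin{figure}[t]
\centering
\begin{tikzpicture}[x=3.3mm,y=-3.3mm,font=\small]
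\fill (0,0) rectangle (1,1);
\draw[fill=blue!10] (1,0) rectangle (27,1);
\draw[fill=blue!10] (0,1) rectangle (1,11);
\draw[fill=red!12] (1,1) rectangle (20,2);
\foreach \r/\len in {2/13,3/10,4/9,5/7,6/4,7/3}
  {\draw[fill=yellow!15] (1,\r) rectangle (\len,\r+1);}
\draw[very thick,dashed] (8,8.5)--(8,1)--(21,1);
\node[right] at (27,0.5) {arm $a$};
\node[right] at (1,10.4) {arm $b$};
\node[below] at (17,2) {lever};
\node[right] at (8,7.8) {cut $\tau$};
\end{tikzpicture}
\caption{A cut preserves the $\tau$ shortest core rows and erases the lengths of the others. A long lever allows a $P$-position to have very unequal arms. After the cut, the longer arm must be shortened. The drawing is not to scale.}
\label{fig:cut}
\end{figure}

\begin{proposition}[Forced replies]
\label{prop:cuts}
Fix an unbalanced pair $(a,b)$. For every $x$ and $\tau$, the position $[\mu^\tau(x);a,b]$ has exactly one winning move $g^{a,b}_\tau(x)$. The functions $g^{a,b}_1,\dots,g^{a,b}_K$ are nested.
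\end{proposition}

\begin{proof}
Lemma~\ref{lem:arms}(ii), or its transpose, gives a unique winning move, which changes only the longer arm. The position depends only on $x_1,\dots,x_\tau$. If changing exactly one of these words left the move unchanged, we would obtain two $P$-positions differing in one row. This contradicts Lemma~\ref{lem:line}.
\end{proof}

\section{Main results: three barriers for Chomp}
\label{sec:main}

\subsection{Mastery notions}

We use the terminology of \citet[Definition~5.1]{riis}. \emph{Strong mastery} requires a winning move at every $N$-position. \emph{Restoration mastery} requires one only when the opponent has just moved from a $P$-position. \emph{Weak mastery} of a winning opening requires only that the agent, making all its own moves, win against every opponent.

In Sections~\ref{sec:single} and~\ref{sec:history}, positions lie in the board $\{0,\dots,n-1\}^2$. They may be encoded as bitmaps or as lists of $n$ binary row lengths. Thus $S\ge n$, and moves have $R=2\lceil\log n\rceil$ bits. We assume that $n$ is sufficiently large.

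\subsection{First barrier: evaluation and strong mastery}
\label{sec:single}

\begin{theorem}[Chomp is not in $\AC^0$]
\label{thm:single}
There are an absolute constant $c>0$ and explicit sets $X_n$ of $N$-positions on the $n\times n$ board with the following property. If $\lambda\le c\sqrt n/\log n$, a circuit given only the current position selects a winning move on at most a fraction
\[
\tfrac12+2^{-c\sqrt n/\lambda}
\]
of $X_n$. Hence single-frame strong mastery requires $S\ge2^{\Omega((\sqrt n/\log n)^{1/d})}$. Recognising $P$-positions requires $S\ge2^{\Omega((\sqrt n/\log n)^{1/(d+1)})}$.
\end{theorem}

\begin{proof}
Put $K=\lfloor\sqrt{n/8}\rfloor$, $a=3K^2$ and $b=5K^2+1<n$. For $x\in\bits^K$, let $\nu(x)$ have row lengths $k-1+x_k$ for $1\le k\le K$. Then $|\nu(x)|\le K^2$. Let $X_n$ consist of the positions $[\nu(x);a,b]$. Their encoding is a projection of $x$.

By Lemma~\ref{lem:arms}, the unique winning move is at $(\beta(\nu(x),a)+1,0)$. By Lemma~\ref{lem:line}, this move changes whenever one bit of $x$ changes. It is therefore the last member $g_K$ of a nested sequence; obtain $g_\tau$ by setting the bits after $x_\tau$ to zero. For small enough $c$, the hypothesis gives $K\ge16\lambda R$, and Lemma~\ref{lem:product}(i) gives the stated fraction. This fraction is below one, so strong mastery forces $(C\log S)^d>c\sqrt n/\log n$.

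Given a circuit recognising $P$-positions, apply copies of it to $[\nu(x);a,b']$ for $K\le b'<b$. Exactly one accepts, and each bit of the winning move is an OR of their outputs. This selector has depth $d+1$ and size at most $S^3$, which proves the last assertion.
\end{proof}

\begin{corollary}[Lookahead]
Suppose that full-width minimax search to $r\ge1$ plies, with an $\AC^0$ evaluator returning binary-encoded scores, always selects a winning move when one exists. Then $r=\Omega(\log n/\log\log n)$.
\end{corollary}

\begin{proof}
Applying a move, testing its legality, and selecting the best of at most $n^2$ scores are all in $\AC^0$. The search is thus a circuit of depth $O(r)$ and size $n^{O(r)}$. Theorem~\ref{thm:single} gives $(r\log n)^{O(r)}\ge c\sqrt n/\log n$.
\end{proof}

\subsection{Second barrier: restoration with full history}
\label{sec:history}

Theorem~\ref{thm:single} puts Chomp alongside NIM. The next theorem separates them. We make restoration easier still by promising that a teacher has played the agent's side perfectly for the last $q$ turns. Ordinary restoration mastery is the case $q=1$.

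\begin{theorem}[History does not suffice]
\label{thm:history}
Let $q\ge1$. Consider plays from the full $n\times n$ board in which the last $q$ moves of the agent's side led to $P$-positions and the opponent has just moved. If an agent with full history and $s$ bits of memory selects a winning move after every such play, then
\[
s+q\log n=\Omega\!\left(\frac{\sqrt{n/q}}{\lambda^2\log n}\right).
\]
In particular, $\AC^0$ restoration mastery requires $s\ge\sqrt n/\mathrm{polylog}(n)$. For fixed $d$ and $s,q\le n^{1/5}$, the size must be $2^{n^{\Omega(1/d)}}$.
\end{theorem}

\begin{proof}
Put $K=\lfloor\sqrt{n/q}/8\rfloor$. The claim is trivial if $K=0$. Otherwise use Section~\ref{sec:cuts} with $w=1$, $o_k=k-1$ and $\ell_k=k$, so that $A=K(K+1)$.

\textbf{Step 1: choose the lever.}
For $K+1\le u\le K+4A+2$, the core $\mu(x,u)$ has at most $6A$ cells. The $4A+2$ numbers $\beta(\mu(x,u),18A)$ are distinct by Lemma~\ref{lem:line}. One of them therefore differs from $18A$ by more than $2A$. For each $x\in\bits^K$, fix such a value $u=u(x)$, and write $\mu=\mu(x,u)$.

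\textbf{Step 2: construct the play.}
For $1\le r\le q$, put
\[
a_r=18A+25A(q-r),\qquad b_r=\beta(\mu,a_r),\qquad Q_r=[\mu;a_r,b_r].
\]
These are $P$-positions with $|a_r-b_r|\le12A$. Both arm sequences strictly decrease, and $(a_q,b_q)$ is unbalanced. All arm lengths are at most $30Aq\le60K^2q\le n-2$.

Starting from the full board, bite at $(K+2,1)$. Next shorten the $K+1$ core rows to their required lengths, beginning with the shortest. Then shorten the two arms. These $K+4$ moves reach $Q_1$. If necessary, first bite at $(n-1,n-1)$, so that the agent's side makes the move to $Q_1$. From $Q_r$ with $r<q$, the opponent changes $a_r$ to $a_{r+1}$ and the agent's side changes $b_r$ to $b_{r+1}$. At $Q_q$, the opponent makes any cut $\tau$. By hypothesis and Proposition~\ref{prop:cuts}, the agent replies with $g_\tau^{a_q,b_q}(x)$.

\textbf{Step 3: count the side information.}
Let the \emph{record} of $x$ consist of $u,b_1,\dots,b_q$ and the memory word. It does not depend on $\tau$, and has at most $\sigma=s+(q+1)\lceil\log n\rceil$ bits. Once the record and $\tau$ are fixed, every input bit of the agent is constant or depends on one bit $x_k$. Each record therefore gives projections $F_1,\dots,F_K$ of the agent's circuit, together with one nested sequence of targets. Every $x$ with that record satisfies all $K$ target equations.

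Put $m=\lceil16\lambda R\rceil$ and $T=\lfloor K/m\rfloor$. Summing Lemma~\ref{lem:product}(ii) over records gives
\[
1\le2^\sigma\cdot3\cdot2^{-T/(16\lambda)} .
\]
Thus $T\le16\lambda(\sigma+2)$, and $K<m(T+1)=O(\lambda^2\sigma\log n)$, as required.
\end{proof}

\begin{remark}[When the information is computed]
With $O(n^2\log n)$ bits, the memory could list a winning reply to every move. A two-frame $\AC^0$ agent could then look up its reply. So the memory needed for restoration is $n^{\Theta(1)}$. In contrast, $O(\log n)$ bits supplied \emph{after} the opponent's move would suffice.
\end{remark}

\subsection{Third barrier: winning from a fixed opening}
\label{sec:weak}

The plays in Theorem~\ref{thm:history} are imposed on the agent. Left to itself, it could win the square by biting at $(1,1)$ and keeping the arms equal. A lower bound for weak mastery must prevent every escape of this kind. The opponent has to introduce the unknown data through legal moves, while the agent replies after each one and may try to erase them.

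\paragraph{The openings.}
Let $K$ be sufficiently large. Put $w=K^3$ and $\Gamma=2^{K^2}$, and define
\[
U_0=2^w,\qquad L_k=\Gamma U_{k-1},\qquad U_k=\Gamma L_k\qquad(1\le k\le K+2).
\]
Let $B=3K^3+4K^2+1$, so that $2^B=2U_{K+2}$ and $w\le B\le4w$. A position with at most $K+1$ core rows has \emph{coordinates} $z_1,\dots,z_{K+2},b$. Here $z_1\le\dots\le z_{K+1}$ are its core row lengths and $z_{K+2}=a$. Each coordinate is written with $B$ bits, so one frame has $O(K^4)$ bits and a move has $R=2B$ bits.

Let $\mathcal O_K$ be the set of positions with
\[
U_k/2\le z_k<U_k\quad(1\le k\le K+2),\qquad b=2^B-1 .
\]
The agent moves first. Every core that can arise satisfies
\begin{equation}
\label{eq:area}
|\mu|\le(K+1)U_{K+1}\le L_{K+2}/5 .
\end{equation}
By Lemma~\ref{lem:arms}, every opening is an $N$-position, and its only winning move changes $b$ to $\beta(\mu,a)$.

\paragraph{The opponent.}
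Before play, the opponent chooses independent uniform integers $y_k\in[L_k/2,L_k)$ for $1\le k\le K+1$, and $\tau\in\{1,\dots,K\}$. In round $k=1,\dots,K+1$, it lowers $z_k$ to $y_k$, and the agent replies. It then bites at $(1,L_\tau+1)$. If the agent ever makes a nonwinning move, the opponent switches to optimal play and wins. If a scheduled move is unavailable, or the schedule is finished, it also plays optimally.

\begin{theorem}[No weak mastery]
\label{thm:weak}
All but a $2^{-K}$ fraction of the openings in $\mathcal O_K$ have the following property. Every agent with $h$ frames and $s$ bits of memory beats this opponent with probability
\[
O\!\left(\frac{\lambda^2\,(h+s/B)}{K}\right).
\]
The implied constant is absolute. The agent may depend on the opening and may be randomised. In particular, $\AC^0$ weak mastery requires $K/\mathrm{polylog}(K)$ frames or $KB/\mathrm{polylog}(K)$ bits of memory.
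\end{theorem}

The main step is to show that the agent has no winning way to disturb the schedule. Call a reply in round $k$ \emph{mild} if it changes only $b$, or changes only one coordinate $z_i$ with $i>k$ and leaves $z_i\ge L_i$. Put $A=(K+1)L_K$. Call $y=(y_1,\dots,y_{K+1})$ \emph{safe} for an opening if, whenever the agent makes only winning moves,
\begin{itemize}[leftmargin=*]
\item in each round $k$, the scheduled move is legal and changes only $z_k$;
\item all $K+1$ replies are mild;
\item the pair of arms after round $K+1$ is unbalanced.
\end{itemize}
Safety concerns all sequences of winning replies, so it does not depend on the agent.

\begin{lemma}[No winning escape]
\label{lem:safe}
For all but a $2^{-K}$ fraction of the openings, $y$ is safe with probability at least $1-2^{-K}$.
\end{lemma}

\begin{proof}
See Appendix~\ref{app:safe}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:weak}]
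Fix an opening satisfying Lemma~\ref{lem:safe}. By fixing its random choices, we may assume that the agent is deterministic. Let $E$ be the set of safe $y$ for which its first move and its $K+1$ replies are all winning. For $y\in E$, let $J(y)$ be the set of $\tau$ for which it also answers the final bite with a winning move.

Write $y_k=o_k+x_k$ for $k\le K$, where $2^w$ divides $o_k$ and $0\le x_k<2^w$. Condition on $o_1,\dots,o_K$ and $y_{K+1}$. Then $x$ is uniform. For $y\in E$, the position after round $K+1$ is $[\mu(x,y_{K+1});a,b]$ with $(a,b)$ unbalanced. This is the setting of Section~\ref{sec:cuts} with $\ell_k=L_k$, and the final bite is cut $\tau$.

Form a record containing the memory word and this pair $(a,b)$. For each of the last $h$ moves before the cut, add the coordinate changed and its former value; use all moves if there are fewer than $h$. Each of these moves changed one coordinate. The record is independent of $\tau$ and has at most $\sigma=s+4hB$ bits.

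In each visible frame before the cut, every coordinate either appears in the record or equals its value after round $K+1$. The current frame is $[\mu^\tau(x);a,b]$. For a fixed record and cut, the agent's input is therefore a projection of the bits of $x$.

Put
\[
m=\lceil16\lambda R/w\rceil=O(\lambda),\qquad
T=\lceil16\lambda(\sigma+2K)/w\rceil=O\bigl(\lambda(h+s/B)\bigr).
\]
There are at most $2^\sigma$ records and $2^K$ sets of cuts. Proposition~\ref{prop:cuts} and Lemma~\ref{lem:product}(ii) give
\[
\Pr[\,y\in E\text{ and }|J(y)|\ge Tm\,]\le2^{\sigma+K}\cdot3\cdot2^{-Tw/(16\lambda)}\le3\cdot2^{-K}.
\]
This bound holds for every conditioning, and hence without it. To win on a safe $y$, the agent needs $y\in E$ and $\tau\in J(y)$. Since $\tau$ is independent of $y$, its winning probability is at most $2^{-K}+3\cdot2^{-K}+Tm/K$. This is the stated bound.
\end{proof}

\section{Discussion and broader implications}
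\label{sec:discussion}

\subsection{Why the two-frame bypass depends on the game}

By Sprague--Grundy theory, every finite impartial position has a nimber \citep{winningways}. One might hope that the \emph{change} of nimber across a move is easy in general, as it is in NIM. Nested cuts rule this out.

\begin{corollary}[Hard nimber differences]
Suppose an impartial game has positions $G(x)$, for $x\in\bits^K$, with moves to $G_1(x),\dots,G_K(x)$. Suppose that $G_\tau(x)$ depends only on $x_1,\dots,x_\tau$, and that changing one of these bits gives a position joined to it by a move. Assume that the encodings are projections of $x$ and that the nimbers have $R$ bits. Any circuit of size $S\ge K$ that computes the XOR of the nimbers from each pair $(G(x),G_\tau(x))$ satisfies $\lambda R=\Omega(\sqrt K)$.
\end{corollary}

\begin{proof}
Positions joined by a move have different nimbers. So the nimbers of the $G_\tau(x)$ are nested, and remain so after XOR with any constant. Take the nimber of $G(x)$ as an $R$-bit record. Step~3 of the proof of Theorem~\ref{thm:history} gives $K=O(\lambda^2R^2)$.
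\end{proof}

For example, take Green Hackenbush on a trunk of $K+1$ edges, with a leaf edge at height $k$ when $x_k=1$. Cutting the trunk gives the positions $G_\tau(x)$, and $R=O(\log K)$. Nimber differences are therefore outside $\AC^0$, although this game has a simple efficient solution \citep{winningways}. The obstruction comes from moves that discard many independently variable features. It can be recognised from the rules, before any strategy is known.

\subsection{What remains open}

Weak mastery of general rectangles needs a further idea. Consider the variant in which only cells $(i,j)$ with $i+j$ odd may be chosen. On a rectangle with even sides, the second player wins by pairing the two playable cells in each $2\times2$ block. A lower bound for rectangles must use some feature of Chomp that this variant lacks.

Our method also stops short of $\TC^0$. The prefix sums $x_1+\dots+x_\tau$ are nested and are easy for threshold circuits. It remains open whether general threshold networks, or the rollout and recurrent bypasses of \citet{riis}, can play Chomp with polynomial resources.

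\section{Conclusion}

The constant-depth barrier extends from NIM to Chomp, and it can be proved without solving the game. The two-frame bypass does not extend. On explicit boards, restoration remains outside $\AC^0$ with full history and $n^{1/2-\varepsilon}$ bits of memory. With binary lengths, there are winning openings from which every bounded-frame $\AC^0$ agent almost always loses. For these tasks, the shallow model needs substantially more stored information or more computation after the opponent has moved.

\appendix

\section{Proof of Lemma~\ref{lem:product}}
\label{app:product}

We first prove a common bound. Let $T,m\ge1$ be any integers with $mw\ge16\lambda R$. Let $0=\tau_0<\tau_1<\dots<\tau_T\le K$ have consecutive gaps at least $m$. Put $D=Tmw/(16\lambda)$, so that $D\ge TR$. We claim that
\begin{equation}
\label{eq:common}
\Pr[F_{\tau_t}(x)=g_{\tau_t}(x)\text{ for }1\le t\le T]\le2^{-\lceil D/m\rceil}+2^{1-D/2}.
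\end{equation}
Let \emph{block $t$} consist of the $m$ words ending with $x_{\tau_t}$. These blocks are disjoint. Fix all other words arbitrarily, leaving $Tmw$ variables.

\textbf{Step 1: restrict the variables.}
Apply a $p$-random restriction $\rho$ with $p=1/(4\lambda)$. Filling its free variables uniformly gives a uniform input. The expected number of free variables is $4D$. By Chernoff's bound, fewer than $2D$ are free with probability at most $e^{-D/2}$.

For $v=(v_1,\dots,v_T)\in(\bits^R)^T$, let $I_v$ indicate that $F_{\tau_t}(x)=v_t$ for all $t$. It has a circuit of depth $d+1$ and size at most $TS+1\le S^2+1$. By \eqref{eq:crit} and a union bound,
\[
\Pr[\DT(I_v|_\rho)\ge\lceil D\rceil\text{ for some }v]\le2^{TR}4^{-D}\le2^{-D}.
\]
Except with probability $2^{1-D/2}$, then, at least $2D$ variables are free and every $I_v|_\rho$ has a decision tree of depth less than $D$. Fix such a restriction.

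\textbf{Step 2: partition into subcubes.}
Every input satisfies exactly one $I_v$. The accepting leaves of these trees therefore partition the restricted cube into subcubes. On each subcube the outputs equal a fixed vector $v$, and at least $D$ bits remain free.

\textbf{Step 3: reveal the blocks in order.}
Fix one subcube. Choose in block $t$ a word with the largest number $f_t$ of free bits. Then $\sum_t f_t\ge\lceil D/m\rceil$. The equations $g_{\tau_j}(x)=v_j$ for $j<t$ are determined by the blocks before $t$. Given those blocks and the other words of block $t$, at most one of the $2^{f_t}$ values of the chosen word satisfies $g_{\tau_t}(x)=v_t$. All $T$ equations thus hold with probability at most $2^{-\sum_t f_t}$. Averaging proves \eqref{eq:common}.

For (i), take $T=1$ and $m=\tau_1=K$, and note that $\lceil D/m\rceil\ge1$. For (ii), the case $T=0$ is trivial. Otherwise let $\tau_t$ be the $tm$-th smallest element of $J$. Since $g_1$ is injective in a $w$-bit word, $R\ge w$ and hence $m\ge16$. The right side of \eqref{eq:common} is then at most $3\cdot2^{-D/m}=3\cdot2^{-Tw/(16\lambda)}$. \qed

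\section{Proof of Lemma~\ref{lem:safe}}
\label{app:safe}

Choose the opening uniformly from $\mathcal O_K$, independently of $y$. We show that $y$ is unsafe with probability at most $4^{-K}$. The lemma then follows from Markov's inequality.

For $1\le k\le K+2$, a \emph{stage-$k$ position} is a $P$-position with
\[
z_j=y_j\quad(j<k),\qquad L_j\le z_j<U_j\quad(k\le j\le K+2).
\]
The winning first move gives a stage-$1$ position. At stage $k\le K+1$, the scheduled move is legal and changes only $z_k$, because $U_{k-1}<y_k<L_k$. A mild winning reply then gives a stage-$(k+1)$ position. At stage $K+2$, Lemma~\ref{lem:arms}(i) and \eqref{eq:area} give $\min(a,b)\ge3L_{K+2}/5\ge3A$.

\paragraph{The possible failures.}
Consider a winning reply in round $k$, following a stage-$k$ position. If it lies in column $0$, the new value of $b$ is at least $a-2|\mu|\ge3L_{K+2}/5>K+1$. It therefore misses the core and is mild.

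Any other reply lies in the row of some coordinate $z_i$. It lowers $z_i$ to a value $v$, replaces $z_j$ by $\min(z_j,v)$ for $j<i$, and preserves $b$. The case $i=k$ is impossible, since the same result could be reached in one move from the stage-$k$ position. If $i>k$ and $v\ge L_i$, then no other coordinate changes, so the reply is mild. Hence the first failure of safety must be of one of three kinds:
\begin{enumerate}[label=(\alph*)]
\item a winning reply with $i<k$;
\item a winning reply with $i>k$ and $v<L_i$;
\item a mild winning reply in round $K+1$ that leaves $|a-b|\le2A$.
\end{enumerate}

The \emph{pattern} before round $k$ is the list of coordinates changed by the preceding $k-1$ mild replies. There are at most $(K+1)(K+3)^K$ choices of round and pattern. Fix one. By Lemma~\ref{lem:line}, at most one value of a specified coordinate completes a $P$-position. So the opening and $y_1,\dots,y_{k-1}$ determine at most one stage-$k$ position with this pattern.

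\paragraph{Case (a): a reply in a row already written.}
Condition on the opening and on $y_1,\dots,y_{k-1}$. The rows with $i<k$ contain at most $KU_{k-1}$ core cells. A bite at one of them leaves the row of $z_k$ unchanged. By Lemma~\ref{lem:line}, each such cell is winning for at most one value of $y_k$. There are $L_k/2$ equally likely values, so this case has probability at most $2K/\Gamma$.

\paragraph{Case (b): a reply that removes most of a longer row.}
Now condition on all of $y$, and fix $i>k$. We show that an opening admitting such a reply has a short description. Choose one such reply, and record integers $e_1,\dots,e_{K+2}$ as follows:
\begin{itemize}[leftmargin=*]
\item for $j<k$, let $e_j$ be the value of $z_j$ at stage $j$;
\item for $j\ge k$ with $j\ne i$, let $e_j$ be the value of $z_j$ at stage $k$;
\item let $e_i=v$.
\end{itemize}
We have $0\le e_j<U_j$ for all $j$, and $e_i<U_i/\Gamma$. There are thus at most $\Gamma^{-1}\prod_{j=1}^{K+2}U_j$ descriptions.

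The description determines the opening. First, it gives every $z_j$ after the reply:
\[
\min(y_j,v)\ \ (j\le k),\qquad \min(e_j,v)\ \ (k<j\le i),\qquad e_j\ \ (j>i).
\]
That position is a $P$-position, so Lemma~\ref{lem:line} determines its coordinate $b$. Neither move of round $k$ changed $b$. We therefore know all coordinates at stage $k$ except $z_i$, and Lemma~\ref{lem:line} determines that one too.

Continue backwards. For $j<k$, stage $j$ differs from stage $j+1$ only in $z_j$ and in the coordinate named by the pattern. The former equals $e_j$, and Lemma~\ref{lem:line} determines the latter. We eventually recover stage $1$, whose $z$-coordinates are those of the opening.

There are $2^{-(K+2)}\prod_{j=1}^{K+2}U_j$ openings. Summing over $i$, this case has probability at most $(K+2)2^{K+2}/\Gamma$.

\paragraph{Case (c): nearly equal arms.}
Condition on the opening and on $y_1,\dots,y_K$. This fixes the arms at stage $K+1$. A mild reply in the last round changes one arm and nothing else. So there are at most $2(4A+1)$ possible final pairs with $|a-b|\le2A$. By Lemma~\ref{lem:line}, each pair gives a $P$-position for at most one $y_{K+1}$. Since $L_{K+1}=\Gamma^2L_K$, this case has probability at most
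\[
\frac{2(4A+1)}{L_{K+1}/2}\le\frac{20(K+1)}{\Gamma^2}\le\frac1\Gamma .
\]

\paragraph{The total.}
Summing over rounds and patterns, the probability of failure is at most
\[
(K+1)(K+3)^K\,\frac{2K+1+(K+2)2^{K+2}}{\Gamma}=2^{-K^2+O(K\log K)}\le4^{-K}
\]
for sufficiently large $K$. \qed

\end{document}
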